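# Robust Linear Regression: How Many Preconditioners Does Gradient-Descent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, gradient-descent on linearly transformed data (GD+) can be near-optimally robust to $\ell_p$-attacks if the transformation is tailored to the unknown generative model. We determine how much tailoring is needed. A learner who knows the covariance and the attack prepares $N$ transformations, and the best transformation and stopping time are then selected in hindsight. In dimension $d$, for every $p\in[1,\infty]$ and $d\le N\le e^d$, the best possible worst-case ratio to the optimal adversarial risk is of order $(d/\log N)^{|1-2/p|}$. For uncorrelated features it is the square root of this quantity. Thus, for $p\ne2$, a constant ratio requires exponentially many transformations, even with isotropic features. The lower bounds extend to all estimators that are affine in the labels, at every sample size. They rest on a small-ball inequality that holds for all oblique projections of proportional rank, however large their norm.

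## 1 Introduction

A predictor with small test error can still fail on slightly perturbed inputs. One remedy is to change the training loss. A cheaper one is to keep ordinary training and to tune its learning rates and stopping time for robustness.

Scetbon and Dohmatob (2023) studied the second remedy in linear regression. Their scheme, GD+, multiplies the features by a matrix $M$ and runs early-stopped gradient-descent. For $\ell_p$-attacks they give two very different guarantees. With the fixed choice $M=I_d$, their condition-number bound gives a ratio $O(d^{|1-2/p|})$ to the optimal adversarial risk. With uncorrelated features, the infimum over all $M$ gives a ratio of at most about $1.1124$. However, the matrices in the second result are built from the robust predictor that one is trying to find.

Tuning lies between these extremes, since it tries a limited number of candidates and keeps the best. Could polynomially many well-designed candidates, or a few continuous hyperparameters, give a constant ratio? We show that they cannot, and we find the tradeoff between the number of candidates and the ratio.

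### 1.1 Summary of main contributions

Write $\theta:=|1-2/p|$.

– **The price of a menu.** For $d\le N\le e^d$, the best menu of $N$ transformations has worst-case ratio of order $(d/\log N)^{\theta}$. For uncorrelated features the order is $(d/\log N)^{\theta/2}$ (Theorem 3.1). The constants do not depend on $p$.

– **An explicit optimal menu.** Both rates are attained by splitting the features into about $\log N$ groups and assigning an integer level to each group (Proposition 4.1).

– **A lower bound for all affine rules.** We construct random generative models on which any fixed affine rule is robust only with exponentially small probability (Theorem 5.1). This covers momentum, weight decay and stochastic gradients (Corollary 6.1). It also gives the sharp rate for $k$ continuous hyperparameters (Corollary 6.2).

### 1.2 Related Work

For Euclidean attacks, Javanmard et al. (2020) computed tradeoffs between accuracy and robustness, and Xing et al. (2021) showed that the optimal linear model is a ridge estimator. Ribeiro and Schön (2023) studied how the robustness of minimum-norm interpolators depends on the attack norm. Dohmatob and Scetbon (2023) showed that penalizing the squared dual norm is optimal up to a constant for every attack norm. That estimator is in general nonlinear in the generative model, as is early-stopped mirror descent (Vaškevičius et al., 2020; Wegel et al., 2025). Our lower bounds do not apply to these methods.

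The weakness of a *single* linear rule outside Euclidean geometry is classical. It appears in minimax estimation (Donoho et al., 1990), and in the existence of badly complemented subspaces of $\ell_q^d$ (Sobczyk, 1941). Our instances build on both ideas and on the subspaces of Kashin (1977). The new difficulty is to defeat exponentially many rules with one generative model. Related questions concern approximation by the best of $N$ subspaces (Temlyakov, 1998) and the Lasso with a covariance-dependent preconditioner (Kelner et al., 2021).

Our upper bound uses three known ideas. These are the reading of gradient flow as generalized ridge regression (Ali et al., 2019), the description of $\ell_q$-norms by weighted Euclidean norms (Micchelli and Pontil, 2005), and the effect of changing one weight in a least-squares problem (Christiano et al., 2011).

The closest work is Scetbon and Dohmatob (2023). Besides the two guarantees above, they prove a lower bound of order $(\log d)^2$ for $\ell_\infty$-attacks and the single matrix $M=I_d$. We obtain $d/\log d$ for every menu of polynomial size. We know of no earlier tradeoff between robustness and menu size.

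### 1.3 Outline of Manuscript

Section 2 sets up the problem and Section 3 states the main theorem. Sections 4 and 5 give the upper and lower bounds. Section 6 treats other training and tuning procedures. All proofs are in the supplementary material.

## 2 Preliminaries

**Notations.** Throughout, $d\ge2$, $p\in[1,\infty]$ and $1/p+1/q=1$, so that $\theta=|1-2/q|\in[0,1]$. We write $\|v\|_\Sigma:=\sqrt{v^\top\Sigma v}$ and $a\vee b:=\max(a,b)$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants whose values may change, and $\asymp$ hides only such constants.

### 2.1 Adversarial Robustness Risk

The features are $x\sim N(0,\Sigma)$ with $\Sigma$ positive-definite, and the generative model is $w_0\in\mathbb R^d$. For an attack strength $r>0$, the adversarial risk of a linear model $w$ is
$$E(w,w_0):=\mathbb E_x\sup_{\|\delta\|_p\le r}\big((x+\delta)^\top w-x^\top w_0\big)^2 .$$
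Let $a=\|w-w_0\|_\Sigma$ and $b=r\|w\|_q$. The supremum equals $(|x^\top(w-w_0)|+b)^2$, so $E=a^2+b^2+2\sqrt{2/\pi}\,ab$. Following Scetbon and Dohmatob (2023), we use the proxy $J(w,w_0):=a+b$. It satisfies
$$\tfrac12J^2\le a^2+b^2\le E\le J^2\le 2(a^2+b^2).\tag{1}$$
The minima of $E$ and $J$ over $w$ are denoted $E_{opt}(w_0)$ and $J_{opt}(w_0)$. Both are positive when $w_0\ne0$.

### 2.2 GD+ with a Menu

For an invertible matrix $M$, GD+ runs gradient flow from zero on the population squared loss with features $Mx$. In the original coordinates, its predictor at time $t$ is $T_{M,t}w_0$, where
$$T_{M,t}:=I_d-\exp(-tM^\top M\Sigma).$$
A *menu* is a set $\mathcal M$ of invertible matrices. Its ratio is
$$\rho(\mathcal M;\Sigma,r):=\sup_{w_0\ne0}\ \inf_{M\in\mathcal M,\ t\ge0}\ \frac{E(T_{M,t}w_0,w_0)}{E_{opt}(w_0)},$$
and the price of using only $N$ matrices is
$$\rho_p(d,N):=\sup_{\Sigma,r}\ \inf_{|\mathcal M|\le N}\rho(\mathcal M;\Sigma,r).$$
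We define $\rho_p^{\rm diag}(d,N)$ in the same way, with the supremum restricted to diagonal $\Sigma$.

These definitions favor the learner. The menu may depend on $\Sigma$ and $r$, its matrices need not be diagonal, and the final choice of $(M,t)$ is made with full knowledge of $w_0$.

## 3 The Price of a Menu Under $\ell_p$-norm Attacks

**Theorem 3.1.** *For all $d\ge2$, $N\ge1$ and $p\in[1,\infty]$,*
$$c\Big(\frac{d}{\log(2dN)}\Big)^{\theta}\le\rho_p(d,N)\le C\Big(1\vee\frac d{\log(2N)}\Big)^{\theta}.$$
*The same bounds hold for $\rho_p^{\rm diag}(d,N)$ with $\theta/2$ in place of $\theta$, and this lower bound holds already for $\Sigma=I_d$. In particular, for $d\le N\le e^d$,*
$$\rho_p(d,N)\asymp\Big(\frac d{\log N}\Big)^{|1-2/p|},\qquad \rho_p^{\rm diag}(d,N)\asymp\Big(\frac d{\log N}\Big)^{|1/2-1/p|}.$$

For example, consider $\ell_\infty$- or $\ell_1$-attacks. A menu of polynomial size improves the $O(d)$ guarantee of plain gradient-descent by at most a factor of order $\log d$. For $C\le K\le cd/\log d$, guaranteeing a ratio $K$ takes $\exp(\Theta(d/K))$ matrices. With uncorrelated features it takes $\exp(\Theta(d/K^2))$ matrices, for $C\le K\le c\sqrt{d/\log d}$.

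The theorem also limits adaptive tuning. A deterministic procedure that selects $M$ after $n$ yes-or-no questions about $w_0$, such as comparisons of adversarial risks, defines a menu of size at most $2^n$. For fixed $p\neq2$, it therefore needs $\Omega(d)$ questions to reach a constant ratio.

*Remark.* For $N<d$, our two bounds may differ by a factor of order $(\log d)^\theta$. The gap comes only from the free stopping time. If the menu consists of $N$ pairs $(M,t)$, then Proposition 4.1 and Corollary 6.1 match for every $N\ge1$.

## 4 An Optimal Menu: Group-wise Levels

Fix $1\le s\le d$ and partition the features into nonempty groups $G_1,\dots,G_s$ of size at most $\lceil d/s\rceil$. Let $\mathcal K$ be the set of vectors of $s$ positive integers with sum $2s$. Then $|\mathcal K|=\binom{2s-1}{s-1}\le4^{s-1}$. For $\lambda>0$ and a vector $m$ of $s$ positive integers, define
$$Q_m(v):=\sum_{j=1}^s\Big(\frac{m_j}{2s}\Big)^{1-2/q}\|v_{G_j}\|_2^2,\qquad R_my:=\arg\min_v\ \|v-y\|_\Sigma^2+\lambda Q_m(v).$$

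**Proposition 4.1.** *Each $R_m$ equals $T_{M,1}$ for some invertible $M$. There is a $\lambda$, depending only on $d,s,p,r$, such that for all $\Sigma$ and $w_0$,*
$$\min_{m\in\mathcal K}E(R_mw_0,w_0)\le10\lceil d/s\rceil^{\theta}E_{opt}(w_0).$$
*If $\Sigma$ is diagonal, another such choice of $\lambda$ gives the factor $21\lceil d/s\rceil^{\theta/2}$.*

The dimension enters when the $\ell_q$-norm is replaced by the Euclidean norm inside each group. Across groups only a constant is lost. For $q\le2$, a good $m$ is found by rounding. For $q>2$, we instead choose the $m$ that maximizes the optimal value of the ridge problem.

## 5 Sub-optimality of Affine Rules

### 5.1 A Hard Distribution of Generative Models

The following distribution is chosen before the rule, which makes a union bound over a menu possible.

**Theorem 5.1.** *Let $s$ be an integer with $1\le s\le cd$, and let $D=(d/s)^{\theta/2}$. There are $\Sigma$, $r$ and a random $w_0$, with $0<J_{opt}(w_0)\le1$ almost surely, such that for every matrix $T$ and vector $b$,*
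$$\mathbb P\big(J(Tw_0+b,w_0)\le cD-1\big)\le2e^{-cs}.$$
*The same holds with $\Sigma=I_d$ and $D=(d/s)^{\theta/4}$. In both cases,*
$$d^{-1}\|v\|_\Sigma\le r\|v\|_q\le d\,\|v\|_\Sigma\quad\text{for all }v.\tag{2}$$

### 5.2 A Small-Ball Inequality for Oblique Projections

In the first case of Theorem 5.1, $\Sigma$ is large on one half of the space and small on the other. An accurate rule must keep the first component of $w_0$ and may choose the second. It therefore acts like an oblique projection, whose norm we cannot control.

We use two random vectors. Let $h^{(1)},\dots,h^{(s)}\in[0,1]^d$ be independent, and let $h$ be their coordinate-wise maximum. Let $\xi$ be uniform on $[-1,1]^d$ and independent of them, and put $z:=\operatorname{diag}(h)\xi$.

- We call $z$ *sparse* if each $h^{(\ell)}$ is a uniformly random standard basis vector. Then $\|z\|_u\le s^{1/u}$ for all $u\in[1,\infty]$.
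- We call $z$ *harmonic* if each $h^{(\ell)}$ is a uniformly random permutation of $(1,\frac12,\dots,\frac1d)$. Then $\|z\|_2^2\le2s$.

**Lemma 5.2.** *Let $1\le s\le d/12$, and let $A$ be a $d\times d$ matrix with $A^2=A$ and rank at least $d/3$. Suppose that $z$ is harmonic, or that $z$ is sparse and $A$ is an orthogonal projection. Then for all $u\in[1,\infty]$ and $b\in\mathbb R^d$,*
$$\mathbb P\big(\|Az-b\|_u\le2^{-10}s^{1/u}\big)\le2e^{-s/64}.$$

The proof runs Gaussian elimination on $A$. Each pivot lowers the trace by exactly one, so a large trace always remains. For an oblique projection, this trace may sit on a few large diagonal entries, which a sparse vector would miss. The harmonic profile hits a coordinate with probability proportional to its diagonal entry, and so finds a good pivot wherever the trace sits.

## 6 Beyond Gradient Flow and Finite Menus

### 6.1 Finite Samples and Other Optimizers

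Consider labels $y_i=x_i^\top w_0+\epsilon_i$, where the law of the inputs and noise does not depend on $w_0$. Call an estimator *label-affine* if it is affine in the labels once the inputs and its internal randomness are fixed. Examples are generalized ridge regression and (stochastic) gradient-descent on the squared loss. The initialization, momentum, weight decay, number of steps and schedule of preconditioners are arbitrary, provided that they do not depend on the labels.

**Corollary 6.1.** *For every $d,N,p$ there are $\Sigma$ and $r$ with the following property. For every sample size and all label-affine estimators $\widehat w_1,\dots,\widehat w_N$, some $w_0\ne0$ satisfies, with probability at least $1/2$,*
$$\min_{i\le N}E(\widehat w_i,w_0)\ge c\Big(\frac d{\log(2N)}\Big)^{\theta}E_{opt}(w_0).$$
*The same holds for any $N$ affine functions of $w_0$. With the exponent $\theta/2$, one can take $\Sigma=I_d$.*

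### 6.2 Continuous Hyperparameters

A *$k$-parameter menu* is the set of invertible values of a map $\mathbb R^k\to\mathbb R^{d\times d}$ whose entries are polynomials of degree at most $d^2$. One example is a separate, unbounded learning rate for each of $k$ groups of features.

**Corollary 6.2.** *For $1\le k\le d$, with the infimum taken over $k$-parameter menus,*
$$\sup_{\Sigma,r}\ \inf_{\mathcal M}\rho(\mathcal M;\Sigma,r)\asymp\Big(1\vee\frac d{k\log d}\Big)^{\theta}.$$
*For diagonal $\Sigma$ the exponent is $\theta/2$.*

## 7 Concluding Remarks

For a fixed $p\ne2$, near-optimal robustness of GD+ requires its transformation to carry on the order of $d$ bits about the generative model. With fewer bits, group-wise levels are optimal up to a constant, and correlation between the features squares the loss.

We leave two questions open. The first is the logarithmic gap for $N<d$ with a free stopping time. The second is whether some norm outside the $\ell_p$ family has a price of larger order than $d/\log N$.

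---

# Supplementary Material

## A Preliminaries

We use three published results.

**Fact A.1** (Kashin, 1977). There is an absolute constant $c_K>0$ such that every $\mathbb R^d$ has a subspace $V$ of dimension $\lfloor d/2\rfloor$ on which $\|v\|_1\ge c_K\sqrt d\,\|v\|_2$. By Hölder's inequality,
$$\|v\|_u\ge c_Kd^{1/u-1/2}\|v\|_2\qquad(v\in V,\ 1\le u\le2).\tag{3}$$

**Fact A.2** (a special case of Rudelson and Vershynin, 2013, Corollary 2.4). If $g$ is uniform on $[-1,1]^d$, then for every matrix $B\ne0$ and vector $b$,
$$\mathbb P\big(\|Bg-b\|_2\le\|B\|_F/4\big)\le2\exp\big(-c\|B\|_F^2/\|B\|_{op}^2\big).$$

**Fact A.3** (Matoušek, 2002, Theorem 6.2.1). For $L\ge n\ge2$, any $L$ real polynomials of degree at most $\Delta$ in $n$ variables realize at most $(50\Delta L/n)^n$ sign patterns in $\{-,0,+\}^L$.

We also use the Chernoff bound in the following form. If each of $s$ successive trials succeeds with conditional probability at least $a$, then fewer than $as/2$ succeed with probability at most $e^{-as/8}$.

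**Lemma A.4.** *Let $\xi$ be uniform on $[-1,1]^d$.*

*(i) If a $d\times d$ matrix $B$ has a $k\times k$ minor of modulus at least $8^{-k}$, then for all $b$ and $u\in[1,\infty]$,*
$$\mathbb P\big(\|B\xi-b\|_u\le k^{1/u}/64\big)\le e^{-k}.$$

*(ii) If an $n\times n$ matrix has at least $n/2$ singular values that are at least $1/2$, then it has such a minor with $k=\lceil n/2\rceil$.*

*Proof.* (i) Keep the $k$ rows of the minor, and condition on the coordinates of $\xi$ outside its columns. The resulting vector in $\mathbb R^k$ has density at most $8^k2^{-k}=4^k$. On the event in question, its $\ell_1$-norm is at most $k/64$. This $\ell_1$-ball has volume $(k/32)^k/k!\le(e/32)^k$, so the probability is at most $(e/8)^k\le e^{-k}$.

(ii) By Cauchy–Binet, the squares of the $k\times k$ minors sum to the $k$th elementary symmetric function of the squared singular values. This sum is at least $4^{-k}$, and it has at most $4^n\le16^k$ terms. ∎

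## B Proof of Proposition 4.1: Group-wise Levels

### B.1 Ridge Maps Are GD+ Maps

Write $\lambda Q_m(v)=v^\top Wv$ with $W$ diagonal and positive-definite, so that $R_m=(\Sigma+W)^{-1}\Sigma$. Put
$$S=\log(I_d+\Sigma^{1/2}W^{-1}\Sigma^{1/2}),\qquad M=S^{1/2}\Sigma^{-1/2}.$$
Then $M$ is invertible, and $\exp(-M^\top M\Sigma)=\Sigma^{-1/2}e^{-S}\Sigma^{1/2}=(I_d+W^{-1}\Sigma)^{-1}$. Hence $T_{M,1}=R_m$.

### B.2 A Constant Factor for the Group Norm

Let $\nu(v)$ be the $\ell_q$-norm of $(\|v_{G_j}\|_2)_{j\le s}$. Hölder's inequality gives
$$Q_m\ge\nu^2\quad(q\le2,\ m\in\mathcal K),\qquad Q_m\le\Big(\frac{\sum_jm_j}{2s}\Big)^{\theta}\nu^2\quad(q>2).\tag{4}$$

**Lemma B.1.** *Fix $\lambda>0$ and $y\in\mathbb R^d$. Let $F(v):=\|v-y\|_\Sigma^2+\lambda\nu(v)^2$ and $F^*:=\min F$. Then $F(R_my)\le5F^*$ for some $m\in\mathcal K$.*

*Proof.* Let $\Phi(m):=\min_v\|v-y\|_\Sigma^2+\lambda Q_m(v)$.

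**Case $q\le2$.** Let $v$ minimize $F$. If $v\neq0$, the integers $1+\lfloor s\|v_{G_j}\|_2^q/\nu(v)^q\rfloor$ sum to at most $2s$, so some $m\in\mathcal K$ dominates them. Since $1-2/q\le0$, this $m$ satisfies
$$Q_m(v)\le2^{2/q-1}\nu(v)^2\le2\nu(v)^2 .$$
If $v=0$, every $m$ satisfies this inequality. By (4), $F(R_my)\le\Phi(m)\le2F^*$.

**Case $q>2$.** Put $e_j(m):=\lambda(m_j/2s)^\theta\|(R_my)_{G_j}\|_2^2$, so that $\sum_je_j(m)\le\Phi(m)$. We claim that if $m'$ differs from $m$ only in coordinate $j$, then
$$\Phi(m')\ge\Phi(m)+\big(1-(m_j/m_j')^\theta\big)e_j(m).\tag{5}$$

To see this, write the two objectives as $H(v)+\omega\|v_{G_j}\|_2^2$ and $H(v)+\omega'\|v_{G_j}\|_2^2$, with $H$ convex. Let $v=R_my$. Convexity and the optimality of $v$ give
$$H(v')\ge H(v)-2\omega\langle v_{G_j},v'_{G_j}-v_{G_j}\rangle\quad\text{for all }v'.$$
Add $\omega'\|v'_{G_j}\|_2^2$ and minimize over $v'$. This gives $\Phi(m')\ge H(v)+(2\omega-\omega^2/\omega')\|v_{G_j}\|_2^2$, which is (5).

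Now let $m$ maximize $\Phi$ over $\mathcal K$. Fix $j$, and let $m^+$ be obtained by adding one to $m_j$. By (5) and the inequality $(1+a)^\theta\le1+\theta a$ for $a>-1$,
$$\Phi(m^+)-\Phi(m)\ge\frac{\theta\,e_j(m)}{m_j+1}.\tag{6}$$
Since $\sum_i(m_i^+-1)=s+1$, some $i$ has $m_i^+\ge2$ and
$$\frac{e_i(m^+)}{m_i^+-1}\le\frac{\Phi(m^+)}{s+1}.$$
Subtracting one from $m_i^+$ gives a vector in $\mathcal K$. The maximality of $m$ and (5) then yield
$$\Phi(m)\ge\Phi(m^+)-\frac{\theta\,e_i(m^+)}{m_i^+-1}\ge\Phi(m^+)-\frac{\theta\,\Phi(m^+)}{s+1}.\tag{7}$$

By (4), $\Phi(m^+)\le\frac{2s+1}{2s}F^*$. Combining (6) and (7) and dividing by $\theta>0$, we get $e_j(m)\le(m_j+1)F^*/s\le2m_jF^*/s$. Equivalently,
$$\lambda\|(R_my)_{G_j}\|_2^2\le4F^*(m_j/2s)^{2/q}.$$
This holds for every $j$, and $\sum_jm_j=2s$, so $\lambda\nu(R_my)^2\le4F^*$. Finally, (4) gives $\|R_my-y\|_\Sigma^2\le\Phi(m)\le F^*$. ∎

### B.3 From the Group Norm to the $\ell_q$-norm

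Let $\kappa:=\lceil d/s\rceil^{\theta/2}$. Put $\gamma=r\kappa$ if $q\le2$, and $\gamma=r$ otherwise. Comparing norms within each group gives
$$r\|v\|_q\le\gamma\nu(v)\le\kappa r\|v\|_q .\tag{8}$$

**General covariance.** Take $\lambda=\gamma^2$ and $y=w_0$. By (1), (8) and Lemma B.1, some $m\in\mathcal K$ satisfies
$$E(R_mw_0,w_0)\le2F(R_mw_0)\le10F^*\le10\kappa^2E_{opt}(w_0).$$

**Diagonal covariance.** Take $\lambda=\gamma^2/\kappa$. Let $v$ minimize $E(\cdot,w_0)$, and let $u=w_0-v$. We claim that some $m\in\mathcal K$ satisfies both
$$\lambda\nu(R_mu)^2\le5\|u\|_\Sigma^2\qquad\text{and}\qquad\|R_mv-v\|_\Sigma^2\le5\lambda\nu(v)^2 .$$
If $q\le2$, the first holds for every $m$, by (4) and comparison with $0$ in the definition of $R_mu$. The second holds for some $m$ by Lemma B.1 with $y=v$. If $q>2$, the second holds for every $m$, by (4) and comparison with $v$ in the definition of $R_mv$. The first holds for some $m$ by Lemma B.1 with $y=u$.

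By (8), this $m$ satisfies
$$r\|R_mu\|_q\le\sqrt{5\kappa}\,\|u\|_\Sigma,\qquad\|R_mv-v\|_\Sigma\le\sqrt{5\kappa}\,r\|v\|_q .$$
Moreover, $R_m$ is diagonal with entries in $[0,1]$, so $\|R_mv\|_q\le\|v\|_q$ and $\|R_mu-u\|_\Sigma\le\|u\|_\Sigma$. These four bounds give $J(R_mw_0,w_0)\le(1+\sqrt{5\kappa})J(v,w_0)$. By (1), the ratio of risks is at most $2(1+\sqrt5)^2\kappa\le21\kappa$. ∎

## C Proofs of the Results of Section 5

### C.1 Proof of Lemma 5.2: Small Balls for Oblique Projections

For an index set $S$ with $A_{SS}$ invertible, define
$$A^S:=A-A_{\cdot S}A_{SS}^{-1}A_{S\cdot},\qquad A^\emptyset:=A.$$
For orthogonal projections, this update is familiar from the sampling of determinantal processes (Hough et al., 2006). The diagonal entries of $A^S$ vanish on $S$. For $j\notin S$, Schur's formula gives
$$\det A_{S\cup\{j\},S\cup\{j\}}=A^S_{jj}\,\det A_{SS}.\tag{9}$$
Since $A_{S\cdot}A_{\cdot S}=(A^2)_{SS}=A_{SS}$, we also have, whenever $|S|\le s$,
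$$\operatorname{tr}A^S=\operatorname{rank}A-|S|\ge d/3-d/12=d/4.\tag{10}$$

Start from $S=\emptyset$ and reveal $h^{(1)},\dots,h^{(s)}$ in turn. In round $\ell$, write $a_j=A^S_{jj}$. If some $j$ has $a_jh_j^{(\ell)}\ge1/8$, add the first such $j$ to $S$ and call the round a success. By (9), $A_{SS}$ stays invertible. We show that each round succeeds with conditional probability at least $1/8$.

*Sparse case.* Here $A^S\preceq A\preceq I_d$, so all $a_j\le1$. By (10), at least $d/8$ indices have $a_j\ge1/8$. The round succeeds if it draws one of them.

*Harmonic case.* Write $h^{(\ell)}_j=1/\pi(j)$ for a uniform permutation $\pi$, and put $n_j=0\vee\lfloor8a_j\rfloor$. The round succeeds if $\pi(j)\le n_j$ for some $j$. By (10), $\sum_jn_j\ge2d-d=d$.

Reveal the values $\pi(j)$ in order of decreasing $n_j$. If all indices before $j$ have failed, none of them has used a value that is at most $n_j$. So $j$ succeeds with conditional probability at least $\min(1,n_j/d)$. The round therefore fails with probability at most $\exp(-\sum_jn_j/d)\le e^{-1}$.

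By the Chernoff bound, there are at least $k=\lceil s/16\rceil$ successes, except with probability $e^{-s/64}$. Let $S$ consist of the first $k$ selected indices. By (9) and $h\ge h^{(\ell)}$,
$$\det\big(A\operatorname{diag}(h)\big)_{SS}\ge8^{-k}.$$
Condition on the $h^{(\ell)}$ and apply Lemma A.4(i). The result follows because $k^{1/u}/64\ge2^{-10}s^{1/u}$ and $e^{-k}\le e^{-s/64}$. ∎

### C.2 Proof of Theorem 5.1: General Covariance

We assume $s\le d/12$ and $s<c_K^2d$. Here and in Section C.3, we construct an almost surely nonzero $w_0$ and a number $\tau$ with $J_{opt}(w_0)\le\tau$. We then show that, for every fixed $T$ and $b$, the vector $\widehat w=Tw_0+b$ satisfies $J(\widehat w,w_0)>(cD-1)\tau$, except with probability $2e^{-cs}$. Since $J$ is homogeneous and $b$ is arbitrary, dividing $w_0$ by $\tau$ gives the theorem.

Let $V$ be the subspace of Fact A.1. Let $\Pi$ be the orthogonal projection onto $V^\perp$ if $q\le2$, and onto $V$ if $q>2$. Put $\Pi^\perp=I_d-\Pi$ and
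$$\Sigma=d\,\Pi+d^{-1}\Pi^\perp,\qquad r=1,\qquad w_0=\Pi z,$$
where $z$ is sparse if $q\le2$ and harmonic if $q>2$. Both $\|\cdot\|_\Sigma$ and $\|\cdot\|_q$ are within a factor $\sqrt d$ of $\|\cdot\|_2$, so (2) holds.

Every $v$ with $\Pi v=\Pi z$ satisfies
$$J_{opt}(w_0)\le d^{-1/2}\|\Pi^\perp v\|_2+\|v\|_q\le2\|v\|_q.\tag{11}$$
Define $A:=\Pi+\Pi^\perp T\Pi$ and $b':=\Pi^\perp b$. We have $\Pi A=\Pi$ and $A\Pi=A$. Hence $A^2=A$ and $\operatorname{rank}A=\operatorname{rank}\Pi$. Also $Az+b'=\widehat w-\Pi(\widehat w-w_0)$, so
$$\|Az+b'\|_q\le\|\widehat w\|_q+\sqrt d\,\|\Pi(\widehat w-w_0)\|_2\le J(\widehat w,w_0).\tag{12}$$

**Case $q\le2$.** By Fact A.1 and $s<c_K^2d$, the subspace $V$ contains no nonzero $s$-sparse vector. So $w_0\ne0$ almost surely. By (11) with $v=z$, we may take $\tau=2s^{1/q}$.

Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $A$. Its rank is $\lfloor d/2\rfloor\ge d/3$. The vector $z-Az-b'$ lies in $\ker\Pi=V$, and its image under $P$ is $Pz-Pb'$. By (3) and Lemma 5.2, except with probability $2e^{-s/64}$,
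$$\|z-Az-b'\|_q\ge c_Kd^{\theta/2}\|Pz-Pb'\|_2>c\,d^{\theta/2}\sqrt s=cDs^{1/q}.$$
Subtracting $\|z\|_q\le s^{1/q}$ and using (12) proves the claim.

**Case $q>2$.** Now $z$ has a density, so $w_0\ne0$ almost surely. Since $p<2$, inequality (3) gives
$$|\langle y,z\rangle|\le c_K^{-1}\sqrt{2s}\,d^{-\theta/2}\|y\|_p\qquad(y\in V).$$
By the Hahn–Banach theorem, there is a $v$ with $\Pi v=\Pi z$ and $\|v\|_q\le c_K^{-1}\sqrt{2s}\,d^{-\theta/2}$. By (11), we may take $\tau=2c_K^{-1}\sqrt{2s}\,d^{-\theta/2}$.

Apply Lemma 5.2 to $A$ itself, whose rank is $\lfloor d/2\rfloor$. By (12), except with probability $2e^{-s/64}$,
$$J(\widehat w,w_0)>2^{-10}s^{1/q}=2^{-10}s^{1/2-\theta/2}\ge cD\tau.\qquad∎$$

### C.3 Proof of Theorem 5.1: Isotropic Features

Let $\Sigma=I_d$ and $D=(d/s)^{\theta/4}$. Take $w_0=z+\beta g$, where $z$ is sparse and $g$ is independent and uniform on $[-1,1]^d$. The values of $r$ below equal $(sd)^{\mp\theta/4}$, so (2) holds.

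Put $B=I_d-T$ and $b'=B^+b$, where $B^+$ is the pseudo-inverse. Projecting onto the range of $B$ gives
$$J(\widehat w,w_0)\ge\|B(w_0-b')\|_2+r\|Tw_0+b\|_q.\tag{13}$$

**Case $q\le2$.** Set $r=s^{-\theta/2}/D$ and $\beta=\sqrt{s/d}/D$. Then
$$rs^{1/q}=\beta\sqrt d=\sqrt s/D,\qquad r\beta d^{1/q}=\sqrt s.$$
The predictor $z$ shows that we may take $\tau=2\sqrt s/D$. It suffices to show that one term of (13) exceeds $c\sqrt s$.

Suppose that $T$ has at least $d/2$ singular values that are at least $1/2$. Condition on $z$ and apply Lemma A.4 to $g$. Except with probability $e^{-d/2}$, the second term of (13) exceeds $r\beta d^{1/q}/128=\sqrt s/128$.

Otherwise, $\|Bv\|_2\ge\|v\|_2/2$ on a subspace of dimension at least $d/2$. Let $P$ be the orthogonal projection onto the span of the right singular vectors of $B$ with singular value at least $1/2$. Then $P$ has rank at least $d/2$, and $\|Bv\|_2\ge\|Pv\|_2/2$ for all $v$. Condition on $g$ and apply Lemma 5.2 to $P$. Except with probability $2e^{-s/64}$, the first term of (13) exceeds $2^{-11}\sqrt s$.

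**Case $q>2$.** Set $r=Ds^{\theta/2}$ and $\beta=D\sqrt{s/d}$. Then
$$rs^{1/q}=\beta\sqrt d=D\sqrt s,\qquad r\beta d^{1/q}=\sqrt s.$$
The predictor $\beta g$ shows that we may take $\tau=2\sqrt s$. It suffices to show that one term of (13) exceeds $cD\sqrt s$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $B$, with right singular vectors $v_j$, and let $k=\lceil s/16\rceil$.

Suppose first that $\sum_{j\ge k}\sigma_j^2\ge d/64$. Put $B'=\sum_j\min(\sigma_j,\sigma_k)v_jv_j^\top$. Then $\|Bv\|_2\ge\|B'v\|_2$ for all $v$, and
$$\|B'\|_F^2\ge(d/64)\vee\big(k\|B'\|_{op}^2\big).$$
Condition on $z$ and apply Fact A.2. Except with probability $2e^{-cs}$, the first term of (13) exceeds $\beta\sqrt d/32=D\sqrt s/32$.

Otherwise, $B=B_1+B_2$ with $\operatorname{rank}B_1\le k-1<s/16$ and $\|B_2\|_F^2<d/64$. Call an index *light* if the corresponding column of $B_2$ has Euclidean norm at most $1/4$. At least $3d/4$ indices are light. Each of the $s$ draws defining $h$ therefore gives a new light index with conditional probability at least $3/4-1/12=2/3$. Except with probability $e^{-s/12}$, the set $S$ of light indices drawn has size $n\ge s/3$.

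On this event, $\|(B_2)_{SS}\|_F^2\le n/16$, so at most $n/4$ singular values of $(B_2)_{SS}$ exceed $1/2$. Also $\operatorname{rank}(B_1)_{SS}\le n/4$. Hence the matrix
$$T_{SS}=I_n-(B_1)_{SS}-(B_2)_{SS}$$
satisfies $\|T_{SS}v\|_2\ge\|v\|_2/2$ on a subspace of dimension at least $n/2$. Since $h=1$ on $S$, the minor given by Lemma A.4(ii) is also a minor of $T\operatorname{diag}(h)$. Condition on $h$ and $g$, and apply Lemma A.4(i). Except with probability $e^{-s/6}$, the second term of (13) exceeds $r(s/6)^{1/q}/64\ge D\sqrt s/384$. ∎

## D Proofs of the Results of Sections 3 and 6

In each lower bound below, we choose $s$ and prove a ratio of at least $cD^2$, with $D$ as in the relevant case of Theorem 5.1. Ratios are always at least $1$. We may therefore assume that $D$ exceeds a large absolute constant, which also ensures $s\le cd$.

### D.1 Proof of Theorem 3.1: The Price of a Menu

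For the upper bounds, apply Proposition 4.1 with $s=\min(d,\,1+\lfloor\log_4N\rfloor)$.

For the lower bounds, take $s=\lceil C\log(2dN)\rceil$ and the instance of Theorem 5.1. Put $\eta=1/(2d^2)$, and call two matrices $T,T'$ *close* if $\|\Sigma^{1/2}(T-T')\Sigma^{-1/2}\|_{op}\le\eta$. By (2) and the triangle inequality, $\|w_0\|_\Sigma\le dJ_{opt}(w_0)\le d$. Close matrices therefore satisfy
$$|J(Tw_0,w_0)-J(T'w_0,w_0)|\le(1+d)\,\eta\,\|w_0\|_\Sigma\le1.\tag{14}$$

For an invertible $M$, put $S_M=\Sigma^{1/2}M^\top M\Sigma^{1/2}$, so that
$$\Sigma^{1/2}T_{M,t}\Sigma^{-1/2}=I_d-e^{-tS_M}.$$
The trace of $e^{-tS_M}$ decreases continuously from $d$ towards $0$. Select the $2d^3$ times at which it equals $\eta,2\eta,\dots,d$. Each difference $e^{-tS_M}-e^{-t'S_M}$ is semidefinite, so its operator norm is at most the modulus of its trace. Thus every $T_{M,t}$ is close to the map at a selected time.

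A menu of size $N$ gives at most $2d^3N$ selected maps, and $4d^3Ne^{-cs}<1$ if $C$ is large. By Theorem 5.1 and a union bound, some $w_0$ with $0<J_{opt}(w_0)\le1$ has $J>cD-1$ for all selected maps. By (14), $J(T_{M,t}w_0,w_0)>cD-2$ for all $M$ in the menu and all $t\ge0$. By (1), the ratio is at least $(cD-2)^2/2$, which is of order $D^2$. ∎

### D.2 Proof of Corollary 6.1: Label-Affine Estimators

Take $s=\lceil C\log(2N)\rceil$, so that $2Ne^{-cs}\le1/2$. Draw $w_0$ as in Theorem 5.1, independently of the inputs, the noise and the internal randomness. Given these three, each $\widehat w_i$ is a fixed affine function of $w_0$. So with probability at least $1/2$, all $N$ estimators have $J(\widehat w_i,w_0)>cD-1$. By Fubini's theorem, the same holds for some fixed $w_0$ with $0<J_{opt}(w_0)\le1$. Inequality (1) completes the proof. ∎

### D.3 Proof of Corollary 6.2: Continuous Hyperparameters

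Lagrange interpolation on $\{1,\dots,d\}^k$ has total degree at most $k(d-1)\le d^2$. Hence every menu of size $d^k$ is contained in a $k$-parameter menu, and the upper bound follows from Theorem 3.1.

For the lower bound, it suffices to find $d^{Ck}$ maps such that every $T_{M,t}$ from the menu is close to one of them. The argument of Section D.1 then applies with $s$ of order $k\log d$.

Let $Y=(I_d+tS_M)^{-1}$. Each entry of $Y$ lies in $[-1,1]$ and is a ratio $f/\det(I_d+tS_M)$. The numerator and denominator are polynomials of degree at most $3d^3$ in $t$ and the $k$ parameters, and the denominator is positive.

Consider the polynomials $f-a\det(I_d+tS_M)$, over all entries and all multiples $a$ of $1/(4d^3)$ in $[-1,1]$. There are $d^2(8d^3+1)$ of them. By Fact A.3, they realize at most $d^{Ck}$ sign patterns. Two pairs $(M,t)$ with the same pattern have $\|Y-Y'\|_F\le1/(4d^2)$.

Finally, $e^{-tS_M}=\varphi(Y)$ for $\varphi(y)=e^{1-1/y}$, which is $2$-Lipschitz on $(0,1]$. If $Y$ and $Y'$ have orthonormal eigenpairs $(y_i,u_i)$ and $(y_j',u_j')$, then
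$$\|\varphi(Y)-\varphi(Y')\|_F^2=\sum_{i,j}\big(\varphi(y_i)-\varphi(y'_j)\big)^2\langle u_i,u'_j\rangle^2\le4\|Y-Y'\|_F^2\le\eta^2 .$$
So pairs with the same pattern give close maps, and one representative per pattern suffices. ∎
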